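# Oversmoothing Tikhonov regularization with operator-adapted penalties

Claude

*Autonomous unpublished manuscript*

**Key words:** Tikhonov regularization, oversmoothing, regularizability, compact stabilizer, discrepancy principle

**MSC:** 65J20, 47A52, 46B20

### Abstract

Tikhonov's convergence theorem for penalties with compact sublevel sets covers only exact solutions with finite penalty. We remove this restriction by adapting the penalty to the operator. Let an injective bounded linear operator on a separable Banach space be compact or map into a Hilbert space. Then some convex penalty with compact sublevel sets gives norm convergence for *every* exact solution, under the classical a priori parameter choice, if and only if the problem can be regularized by any method at all. In the presence of a null space, the limit can be any prescribed continuous selection of solutions. For a continuous injective operator, linear or not, and a countable, compactly nested scale of smoothness spaces, we construct one convex penalty, smoother than the whole scale, for which the discrepancy principle attains the conditional stability rate on each space. No link condition is used. Two negative results show limits for non-compact operators. The penalties come from compactness arguments and are not explicit.

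## 1 Introduction

We consider an ill-posed equation

$$Ax=y \tag{1}$$

between real Banach spaces $X$ and $Y$, with $X$ separable. Unless stated otherwise, $A$ is linear and bounded. The exact solution $x^\dagger$ is to be recovered from data with $\|y^\delta-Ax^\dagger\|\le\delta$. For this we use minimizers $x_\alpha^\delta$ of

$$T_\alpha^\delta(x)=\frac1r\|Ax-y^\delta\|^r+\alpha\mathcal R(x), \tag{2}$$

where $1\le r<\infty$ is fixed. A *stabilizer* is a proper convex functional $\mathcal R:X\to[0,\infty]$ whose sublevel sets are norm compact. Minimizers then exist. If $A$ is injective and $\mathcal R(x^\dagger)<\infty$, Tikhonov's theorem [1] gives $x_\alpha^\delta\to x^\dagger$ whenever

$$\alpha\to0\quad\text{and}\quad \delta^r/\alpha\ \text{stays bounded}. \tag{3}$$

In infinite dimensions the domain $\mathcal D(\mathcal R)=\{\mathcal R<\infty\}$ is meagre, so a stabilizer oversmooths the typical solution. In non-reflexive spaces such as $C[0,1]$ and $L^1$ this remains true if the sublevel sets are only required to be weakly compact.

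Gerth [2] proposed a general theory for the case $\mathcal R(x^\dagger)=\infty$. His paper raises three questions. Do the minimizers converge? Which solution do they select if $A$ has a null space? Do optimal rates persist for general operators? We treat the penalty as something to be chosen and obtain the following answers.

* If $A$ is injective, and $A$ is compact or $Y$ is a Hilbert space, a stabilizer that gives convergence for all $x^\dagger\in X$ exists exactly when (1) is regularizable. It can be obtained by adding one term to a given penalty of arbitrarily high order (Theorem 3.1).
* If the same hypotheses hold modulo $\ker A$, the limit can be any continuous selection of solutions (Theorem 3.2).
* For a continuous injective operator and a countable, compactly nested scale, one oversmoothing stabilizer attains the conditional stability rate on every space of the scale. For linear operators this is order optimality (Theorem 4.1).

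These are existence theorems, and the penalties depend on $A$. We make no claim about a penalty fixed in advance, such as the plain $\ell^1$-norm.

Section 2 reviews earlier work. Section 3 treats convergence and selection, and Section 4 treats rates. Section 5 shows what can fail for non-compact operators, and Section 6 contains examples.

## 2 Literature survey: link conditions and regularizability

Natterer [3] proved that in a Hilbert scale a penalty of too high order retains the optimal rate, provided that

$$m\|x\|_{-a}\le\|Ax\|\le M\|x\|_{-a}. \tag{4}$$

Hofmann and Mathé [4] extended this to nonlinear operators, and Hofmann and Plato [5] obtained convergence without smoothness of $x^\dagger$. Banach space versions are due to Chen, Hofmann and Yousept [6], Miller and Hohage [7], and Plato and Hofmann [8, 9]. These results rest on two-sided estimates like (4). The $\ell^1$-theory of Gerth and Hofmann [10] concerns diagonal operators, and Khromova [11] studied special operators in $C[a,b]$. Egger and Hofmann [12] need only conditional stability, but assume $\mathcal R(x^\dagger)<\infty$.

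For general operators, [2, Lemma 3.4] asserts weak convergence of a subsequence. Its proof uses that the minimizers are bounded in $X$, which is not established there. The selection problem is left open in [2, Lemma 3.5].

An older theory asks whether any convergent method exists. For injective $A$, equation (1) is *regularizable* if there are maps $\Gamma_\delta:Y\to X$, subject to no further condition, such that

$$\sup\{\|\Gamma_\delta(y^\delta)-x\|:\|y^\delta-Ax\|\le\delta\}\to0\quad(\delta\to0)\qquad\text{for all }x\in X. \tag{5}$$

Vinokurov, Petunin and Plichko [13] showed that this holds exactly when the range of $A^*$ is norming. Let $B$ be the closed unit ball of $X$ and put $C=\overline{AB}$. Their criterion can be written as follows: for some $\kappa\ge1$,

$$Az\in C\ \Longrightarrow\ \|z\|\le\kappa. \tag{6}$$

It holds with $\kappa=1$ if $X$ is reflexive, because then $AB$ is closed. The equivalence of (5) and (6) is theirs. What is new below is that (6) suffices for the functional (2) with a stabilizer.

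## 3 Convergence for all exact solutions

**Assumption 3.1.**

a) $A$ is injective, and $A$ is compact or $Y$ is a Hilbert space.

b) $\mathcal R_0:X\to[0,\infty]$ is convex, lower semicontinuous, zero at $0$, and finite on a dense subspace $V$.

c) $M\subset X$ is compact.

The choice $\mathcal R_0=0$ is allowed. For a symmetric convex set $K$ we write $\|x\|_K=\inf\{t>0:x\in tK\}$.

**Theorem 3.1.** *Under Assumption 3.1 the following are equivalent.*

*(i) Equation (1) is regularizable.*

*(ii) Condition (6) holds.*

*(iii) There are a compact symmetric convex set $K$, containing a positive multiple of $M$, and a convex function $\Phi:[0,\infty)\to[0,\infty)$ such that*

$$\mathcal R(x)=\mathcal R_0(x)+\Phi(\|x\|_K) \tag{7}$$

*is a stabilizer and, under (3), $\|x_\alpha^\delta-x^\dagger\|\to0$ for every $x^\dagger\in X$, all admissible data and all choices of minimizers.*

Here $\Phi(\infty)=\infty$. Suppose that $V$ is a Banach space whose unit ball $M$ is compact in $X$, and let $\mathcal R_0=\|\cdot\|_V^2$. Then $\mathcal D(\mathcal R)=V$, however smooth $V$ is.

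We prepare the proof by three lemmas. The first is the known implication (i)⇒(ii), whose argument is used again in Section 5.

**Lemma 3.1.** *Condition (5) implies (6).*

*Proof.* Let $W_m$ be the set of $x$ for which the supremum in (5) is at most $1$ for all $\delta\le1/m$. These sets increase and cover $X$. By Baire's theorem, the closure of some $W_m$ contains a ball $x_0+\varepsilon B$.

Let $Az\in C$ and $x_1=x_0+\varepsilon z$. Then $x_1\in W_n$ for some $n\ge m$. There is $w\in W_m$ with $\|w-x_0\|\le2\varepsilon$ and $\|A(w-x_1)\|\le1/n$. The point $\Gamma_{1/n}(Aw)$ is within distance $1$ of both $w$ and $x_1$. Hence $\varepsilon\|z\|\le2+2\varepsilon$. □

The next lemma is the main step. A *polytope* is the convex hull of a finite symmetric set. We need a polytope whose approximation of the unit ball, measured in $Y$, strictly deteriorates under certain translations.

**Lemma 3.2.** *Let Assumption 3.1 hold. Let $Q\subset X$ be compact and symmetric with $AQ\cap2C=\emptyset$, and let $F\subset B\cap V$ be finite. There are $\gamma>0$ and a polytope $G$ with $F\subset G\subset B\cap V$ such that for all $h\in B$, $q\in Q$, $g\in G$ some $g'\in G$ satisfies*

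$$\|A(h-g')\|\le\|A(h-q-g)\|-\gamma. \tag{8}$$

*Proof.* We may assume $Q\ne\emptyset$. Put $d=\operatorname{dist}(AQ,2C)>0$. If $A$ is compact, choose $G\supset F$ so that $AG$ is a $d/2$-net of $AB$. Since $\|A(h-q-g)\|\ge d$, we can take $\gamma=d/2$.

Now let $Y$ be a Hilbert space and $P$ the metric projection onto $C$. Let $u,v\in C$, $q\in Q$ and $w=v+Aq$. Then $\|w-Pw\|\ge d$, so

$$\|u-Pw\|^2\le\|u-w\|^2-\|w-Pw\|^2\le\|u-w\|^2-d^2 .$$

As $\|u-w\|$ is bounded, there is $\gamma>0$, independent of $u,v,q$, with

$$\|u-P(v+Aq)\|\le\|u-v-Aq\|-4\gamma. \tag{9}$$

Choose $\theta\in(0,1)$ with $\theta\|A\|\le\gamma$. The nonempty compact symmetric convex subsets of $C$ form a complete space in the Hausdorff metric. Since $P$ is odd and nonexpansive,

$$E\ \mapsto\ \overline{\operatorname{conv}}\bigl(AF\cup(-AF)\cup(1-\theta)P(E+AQ)\bigr)$$

maps this space to itself and is a contraction. Let $E$ be its fixed point. This is a convex version of Hutchinson's construction of invariant sets [14].

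The set $A(B\cap V)$ is dense in $C$. Hence there is a polytope $G$ with $F\subset G\subset B\cap V$ such that $AG$ and $E$ have Hausdorff distance at most $\gamma$. Given $h,q,g$, choose $v\in E$ within $\gamma$ of $Ag$. Then choose $g'\in G$ with $Ag'$ within $\gamma$ of $(1-\theta)P(v+Aq)\in E$. By (9),

$$\|A(h-g')\|\le\|Ah-P(v+Aq)\|+2\gamma\le\|Ah-v-Aq\|-2\gamma,$$

which gives (8). □

We now assume (6) and construct $K$. After enlarging and rescaling $M$, we may suppose that $M\subset\frac16B$ and that $M$ has dense span. Choose finite sets $N_n\subset V$, with $N_0=\{0\}$, such that each point of $M$ is within $3^{-n}/6$ of $N_n$. Put $F_n=B\cap3^n(N_n-N_{n-1})$. Telescoping gives $M\subset\sum_{n\ge1}3^{-n}F_n$.

Start with $K_0=\{0\}$. Given $K_{n-1}$, let

$$Q_n=\{q\in2\cdot3^nK_{n-1}:\|q\|\ge3\kappa\}.$$

By (6), $AQ_n\cap2C=\emptyset$. Lemma 3.2, applied to $Q_n$ and $F_n$, yields $G_n$ and $\gamma_n$. Define

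$$K_n=K_{n-1}+3^{-n}G_n,\qquad K=\sum_{n\ge1}3^{-n}G_n .$$

The set $K$ is compact, symmetric and convex, and contains $M$. Each $K_n$ is a polytope in $V$, and $\bigcup_n\operatorname{span}K_n$ is dense. For $t\ge1$ put

$$\gamma(t)=t^{-1}\min\bigl(\{1\}\cup\{\gamma_n:n\le t\}\bigr),$$

and let $N(t)$ be the least integer $N\ge t$ with $\|A\|\,t\,3^{-N}\le\gamma(t)$. These two functions do not depend on $x^\dagger$.

**Lemma 3.3.** *Let $x^\dagger\in X$ and $\varepsilon>0$. For all sufficiently large $t$ and every $x\in tK$ with $\|x-x^\dagger\|>30\kappa\varepsilon$, there is $x'\in tK_{N(t)}$ with*

$$\|A(x'-x^\dagger)\|\le\|A(x-x^\dagger)\|-\gamma(t).$$

*Proof.* Choose $n_0$ and $x_0\in\operatorname{span}K_{n_0}$ with $\|x^\dagger-x_0\|\le\varepsilon$. Let $n$ be the integer with $c:=t3^{-n}\in[2\varepsilon,6\varepsilon)$. For large $t$ we have $n_0<n\le t$, $x_0\in tK_{n-1}$ and $c\ge2/t$.

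Split $x=t\sum_m3^{-m}g_m$, where $g_m\in G_m$, as

$$x=x_{\rm low}+cg_n+x_{\rm high},\qquad x_{\rm low}\in tK_{n-1},\quad\|x_{\rm high}\|\le c/2 .$$

Then $x^\dagger-x=c(h-q-g_n)$ with

$$q=\frac{x_{\rm low}-x_0}{c}\in2\cdot3^nK_{n-1},\qquad h=\frac{x^\dagger-x_0-x_{\rm high}}{c}\in B .$$

If $\|q\|<3\kappa$, then $\|x-x^\dagger\|\le6\varepsilon(3\kappa+2)\le30\kappa\varepsilon$, contrary to the hypothesis. So $q\in Q_n$.

Take $g'\in G_n$ from (8) and put $x''=x_0+cg'+x_{\rm high}$. Since $x^\dagger-x''=c(h-g')$, passing from $x$ to $x''$ lowers the residual by at least $c\gamma_n\ge2\gamma(t)$. Deleting the terms with $m>N(t)$ from $x_{\rm high}$ costs at most $\gamma(t)$ and produces $x'\in tK_{N(t)}$. □

*Proof of Theorem 3.1.* Lemma 3.1 gives (i)⇒(ii), and the choice $\alpha=\delta^r$ gives (iii)⇒(i). Assume (ii).

Let $s(t)$ be the maximum of $\mathcal R_0$ on the polytope $tK_{N(t)}\subset V$. It is finite by convexity. Choose a convex $\Phi\ge0$ with $\Phi(0)=0$ and

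$$\Phi(t)\ge t\,(1+s(t))\,\gamma(t)^{-r}\qquad(t\ge1). \tag{10}$$

This is possible because the right-hand side is finite and nondecreasing. Then (7) is a stabilizer with dense domain.

Let $(\delta_j,\alpha_j)$ satisfy (3), with data $y_j$ and minimizers $x_j$. Comparison with any $z\in\mathcal D(\mathcal R)$ gives $\limsup\|Ax_j-y_j\|\le\|A(z-x^\dagger)\|$. By density, $Ax_j\to Ax^\dagger$.

Suppose that $\|x_j-x^\dagger\|>30\kappa\varepsilon$ along a subsequence. Since $K$ is compact and $A$ is injective, $t_j:=\|x_j\|_K\to\infty$ along it. Comparison with $0$ shows that $\alpha_j\Phi(t_j)$ is bounded. By (10) and (3),

$$\alpha_j(1+s(t_j))=o\bigl(\gamma(t_j)^r\bigr),\qquad\delta_j=o(\gamma(t_j)). \tag{11}$$

For large $j$, Lemma 3.3 therefore gives $x_j'\in t_jK_{N(t_j)}$ with

$$\|Ax_j'-y_j\|\le\|Ax_j-y_j\|-\gamma(t_j)/2 .$$

Moreover $\mathcal R(x_j')\le s(t_j)+\Phi(t_j)\le s(t_j)+\mathcal R(x_j)$. Minimality of $x_j$ and the inequality $a^r-b^r\ge(a-b)^r$ for $a\ge b\ge0$ yield

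$$\frac1r\bigl(\gamma(t_j)/2\bigr)^r\le\alpha_js(t_j).$$

This contradicts (11). □

If the data norm may be weakened, only injectivity is needed from Assumption 3.1 a).

**Corollary 3.1.** *Let $A$ be injective and $Y$ arbitrary. Then (1) is regularizable if and only if there are a compact operator $J:Y\to\ell^2$ and a stabilizer $\mathcal R$ such that the minimizers of $\frac1r\|J(Ax-y^\delta)\|^r+\alpha\mathcal R(x)$ converge to $x^\dagger$ under (3), for every $x^\dagger\in X$.*

*Proof.* Sufficiency is clear. For necessity we have (6). Since $Y_0=\overline{AX}$ is separable, there are countably many $f_i\in Y^*\setminus\{0\}$ with $C=\{y\in Y_0:|f_i(y)|\le1\text{ for all }i\}$. Put $Jy=(2^{-i}f_i(y)/\|f_i\|)_{i\ge1}$. This operator is compact and $\|J\|\le1$.

If $JAz\in\overline{JAB}$, then $|f_i(Az)|\le1$ for all $i$, so $\|z\|\le\kappa$. Thus $JA$ is compact and injective and satisfies (6). Apply Theorem 3.1 to $JA$. □

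We turn to operators with a null space. Let $Z=X/\ker A$, write $[x]$ for the class of $x$, and let $\tilde A:Z\to Y$ be the induced injective operator. A *continuous selection* is a continuous map $\pi:Z\to X$ with $[\pi(z)]=z$. One always exists by the Bartle–Graves theorem. If $X$ is uniformly convex, the minimum-norm solution is an example.

**Theorem 3.2.** *Let $A$ be compact or $Y$ a Hilbert space, and let $\tilde Az=y$ be regularizable. For every continuous selection $\pi$ there is a stabilizer on $X$ such that, under (3), $x_\alpha^\delta\to\pi([x^\dagger])$ for every $x^\dagger\in X$.*

*Proof.* Put $|z|^2=\sum_i2^{-i}f_i(z)^2$, where $(f_i)$ is a sequence in the unit ball of $Z^*$ that separates points. Theorem 3.1, applied to $\tilde A$, gives a stabilizer

$$\tilde{\mathcal R}(z)=|z|^2+\Phi(\|z\|_K).$$

Since (10) is only a lower bound, we may also require $\Phi(t)\ge t\max_{z\in tK}(1+\|\pi(z)\|)$ for $t\ge1$. Every finitely supported probability measure $\mu$ on $Z$ then satisfies

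$$\int_{Z\setminus tK}(1+\|\pi\|)\,d\mu\le\frac1t\int\tilde{\mathcal R}\,d\mu\qquad(t\ge1). \tag{12}$$

Let $\mathcal R$ be the lower semicontinuous convex envelope of the function that equals $\tilde{\mathcal R}(z)$ at $\pi(z)$ and is infinite off $\pi(Z)$. Thus $\mathcal R(x)$ is the least value of $\liminf\int\tilde{\mathcal R}\,d\mu_j$ over sequences of such measures with $\int\pi\,d\mu_j\to x$. The map $x\mapsto\tilde{\mathcal R}([x])$ is a convex lower semicontinuous minorant, so

$$\mathcal R(x)\ge\tilde{\mathcal R}([x]),\qquad\mathcal R(\pi(z))=\tilde{\mathcal R}(z). \tag{13}$$

By (12), the set $\{\mathcal R\le c\}$ lies within distance $c/t$ of the compact set $\overline{\operatorname{conv}}(\{0\}\cup\pi(tK))$, for every $t\ge1$. Hence $\mathcal R$ is a stabilizer.

We claim that $\mathcal R(x)=\tilde{\mathcal R}(z)<\infty$ with $z=[x]$ forces $x=\pi(z)$. Choose $\mu_j$ with $\int\pi\,d\mu_j\to x$ and $\int\tilde{\mathcal R}\,d\mu_j\to\mathcal R(x)$. Their barycentres $z_j$ tend to $z$. Jensen's inequality and the variance identity give

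$$\int\tilde{\mathcal R}\,d\mu_j\ge\tilde{\mathcal R}(z_j)+\int|\zeta-z_j|^2\,d\mu_j(\zeta).$$

By lower semicontinuity, $\int|\zeta-z|^2d\mu_j\to0$. On the compact set $tK\cup\{z\}$ the norm $|\cdot|$ induces the topology of $Z$. Therefore $\int_{tK}\|\pi(\zeta)-\pi(z)\|\,d\mu_j\to0$ for each $t$. With (12) this proves the claim.

By (13) and the claim, every minimizer of (2) equals $\pi(z_\alpha^\delta)$, where $z_\alpha^\delta$ minimizes the functional for $\tilde A$ and $\tilde{\mathcal R}$. Finally $z_\alpha^\delta\to[x^\dagger]$ and $\pi$ is continuous. □

## 4 Convergence rates in a scale of smoothness spaces

We now prove a counterpart of Natterer's theorem without (4). In this section $A:X\to Y$ may be nonlinear. Fix $\tau>1$. We use the discrepancy principle in Morozov's constrained form,

$$x^\delta\in\operatorname{argmin}\{\mathcal R(x):\|A(x)-y^\delta\|\le\tau\delta\}. \tag{14}$$

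Every minimizer of (2) with residual $\tau\delta$ solves (14).

**Assumption 4.1.**

a) $A:X\to Y$ is continuous and injective.

b) $X_1,X_2,\dots$ are finitely or countably many infinite dimensional Banach spaces, continuously embedded in $X$, with norms $\|\cdot\|_k$ and closed unit balls $B_k$. Of any two of them, one is compactly embedded in the other.

c) Each $B_k$ is compact in $X$. As an exception, $X$ itself may be one of the spaces if $A$ is linear and compact and satisfies (6).

d) $V$ is a Banach space whose closed unit ball $B_V$ is a compact subset of every $X_k$. Each $V\cap B_k$ is dense in $B_k$ in the norm of $X$.

The numbering need not follow the order of inclusion, so the Sobolev spaces of all positive rational orders are admissible. Put $\kappa_k=\kappa$ if $X_k=X$, and $\kappa_k=1$ otherwise.

**Theorem 4.1.** *Under Assumption 4.1 there is a stabilizer with $\mathcal D(\mathcal R)=V$ such that the solutions of (14) have the following properties for every $k$.*

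*a) For each $\rho>0$ there is $\delta_0=\delta_0(k,\rho)>0$ such that $\|x^\delta-x^\dagger\|_k\le34\kappa_k\rho$ whenever $\|x^\dagger\|_k\le\rho$ and $\delta\le\delta_0$.*

*b) If $x^\dagger$ lies in the closure of $V$ in $X_k$, then $\|x^\delta-x^\dagger\|_k\to0$ as $\delta\to0$.*

For compact $B_k$, part a) gives the conditional stability rate

$$\|x^\delta-x^\dagger\|\le\sup\{\|x-x'\|:x,x'\in35\rho B_k,\ \|A(x)-A(x')\|\le(\tau+1)\delta\}.$$

For linear $A$, let $\omega(M,\delta)=\sup\{\|x\|:x\in M,\ \|Ax\|\le\delta\}$. Then a) gives

$$\|x^\delta-x^\dagger\|\le\max\{34,\tau+1\}\,\omega(\rho B_k,\delta). \tag{15}$$

No method has worst-case error below $\omega(\rho B_k,\delta)$, since the data $0$ are admissible for both $x$ and $-x$. Thus one penalty is order optimal on all balls of all these spaces.

*Proof of Theorem 4.1.* **Step 1: two compactness facts.** Let $U=\rho B_k$ and let $Q$ be compact in $X_k$.

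(F1) For every $\eta>0$ there is a polytope $G\subset U\cap V$ such that each $h\in U$ admits $g\in G$ with $\|A(q+h)-A(q+g)\|\le\eta$ for all $q\in Q$.

(F2) There is $d>0$ such that $x,x'\in Q+4U$ and $\|A(x)-A(x')\|\le d$ imply $\|x-x'\|_k\le17\kappa_k\rho$.

If $B_k$ is compact in $X$, (F1) follows from d) and the uniform continuity of $A$ on $Q+U$. If $X_k=X$, it follows from d) and the compactness of $A$.

If (F2) fails, take violating pairs $q_j+u_j$, $q_j'+u_j'$ whose images have distance tending to zero. We may assume that $q_j\to q$ and $q_j'\to q'$ in $X_k$. If $B_k$ is compact, we may also assume that $u_j$ and $u_j'$ converge in $X$, and injectivity gives $q-q'\in8U$. If $X_k=X$, then $A(q-q')\in8\rho C$. In both cases $\|q-q'\|_k\le8\kappa_k\rho$. The $X_k$-distances of the pairs therefore have limit superior at most $16\kappa_k\rho$, a contradiction.

**Step 2: choice of polytopes.** Let $\mathcal U_n=\{2^iB_k:k\le n,\ |i|\le n\}$. Write $U'<U$ if $U'$ belongs to a smaller space than $U$, or to the same space with a smaller radius. This is a total order.

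For $n=1,2,\dots$ we run through $\mathcal U_n$ from the largest ball to the smallest. On reaching $U=\rho B_k$, let $Q(n,U)$ be the Minkowski sum of

* the ball $(n+2)B_V$,
* all polytopes chosen so far, and
* the sets $2U'$ for all $U'\in\mathcal U_{n+1}$ that belong to spaces smaller than $X_k$.

This set is compact in $X_k$. Take $d(n,U)\le1$ from (F2) and put $\eta(n,U)=d(n,U)/n$. Then choose a polytope $G(n,U)$ by (F1), for this set $Q$ and this $\eta$.

**Step 3: the penalty.** We add up the polytopes in the *opposite* order within each $\mathcal U_n$:

$$D(n,U)=nB_V+\sum_{m<n}\ \sum_{U'\in\mathcal U_m}G(m,U')+\sum_{U'\in\mathcal U_n,\ U'\le U}G(n,U').$$

The purpose of the reversal is the inclusion

$$D(n+1,U)+B_V\subset Q(n,U)+4U\qquad(U\in\mathcal U_n). \tag{16}$$

Indeed, the only polytopes on the left that were not chosen before step $(n,U)$ are the $G(n,U')$ and $G(n+1,U')$ with $U'\le U$. Those from smaller spaces are covered by the sets $2U'$. Those from the space of $U$ add up to a subset of $2(1+\frac12+\dots)U=4U$.

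List the sets $D(n,U)$ by increasing $n$, and for fixed $n$ by increasing $U$. This gives an increasing sequence $D_1\subset D_2\subset\dots$ of convex sets that are bounded in $V$ and compact in $X$. Put $D_0=\{0\}$, $w_0=1$ and $w_\nu=(w_0+\dots+w_{\nu-1})\sup_{z\in D_\nu}\|z\|_V$. Define

$$\mathcal R(x)=\sum_{\nu\ge0}w_\nu\operatorname{dist}_V(x,D_\nu)\quad(x\in V),\qquad\mathcal R(x)=\infty\quad(x\notin V).$$

Each distance is convex and has the $X$-compact sublevel sets $D_\nu+cB_V$. For $x\in V$ only finitely many terms are nonzero, and $\mathcal R\ge\|\cdot\|_V$. So $\mathcal R$ is a stabilizer with domain $V$. On $D_\nu$ we have $\mathcal R\le w_\nu$. Hence

$$z\in D_\nu,\quad\mathcal R(x)\le\mathcal R(z)\quad\Longrightarrow\quad x\in D_\nu+B_V. \tag{17}$$

**Step 4: the error.** Let $x^\dagger=x_0+h$ with $x_0\in V$ and $h\in U=2^iB_k$. Choose $n_0\ge\max\{\|x_0\|_V,\frac{\tau+1}{\tau-1}\}$ with $U\in\mathcal U_{n_0}$. Suppose $(\tau-1)\delta<\eta(n_0,U)$, and let $n\ge n_0$ be the largest index with $(\tau-1)\delta<\eta(n,U)$.

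By (F1), some $z=x_0+g$ with $g\in G(n+1,U)$ is feasible in (14). In particular $x^\delta$ exists. Since $z\in D(n+1,U)$, (17) and (16) give $x^\delta\in Q(n,U)+4U$. This set also contains $x^\dagger$, and

$$\|A(x^\delta)-A(x^\dagger)\|\le(\tau+1)\delta\le n\,\eta(n,U)=d(n,U).$$

Now (F2) gives $\|x^\delta-x^\dagger\|_k\le17\kappa_k2^i$. For a), take $x_0=0$ and $\rho\le2^i<2\rho$. For b), a suitable choice of $x_0$ allows $2^i$ to be arbitrarily small. □

## 5 Comparison of parameter choices and data norms

Let $A$ be linear again. Theorem 4.1 covers all of $X$ only for compact $A$, and Theorem 3.1 covers non-compact $A$ only for a Hilbert data space. Neither restriction can be dropped.

**Theorem 5.1.** *Let $Y$ be a Hilbert space, and let $A$ be injective and non-compact with non-closed range. There is no stabilizer for which (14) defines a regularization method in the sense of (5).*

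*Proof.* Suppose there is one. Then $\mathcal D(\mathcal R)$ is dense. By the Baire argument of Lemma 3.1, there are a ball $x_0+\varepsilon B$ and numbers $L,\delta_0>0$ with the following property: if $\delta\le\delta_0$ and $\operatorname{dist}(y^\delta,A(x_0+\varepsilon B))<\delta$, then $\|x^\delta\|\le L$.

Since $A$ is not compact, there is a bounded sequence $(e_n)$ with $\|Ae_n\|=1$ and $Ae_n\rightharpoonup0$. Fix $\delta\le\delta_0$ with $2\tau\delta\sup\|e_n\|\le\varepsilon$. The set $LC$ has empty interior in $Y_0=\overline{AX}$, since otherwise the proof of the open mapping theorem would give $AX=Y_0$. Choose $y_0\in Y_0\setminus LC$ with $\|y_0-Ax_0\|<\delta$.

Let $x_n$ be the solution of (14) for the data $y_n=y_0+2\tau\delta Ae_n$, and put $v_n=y_n-Ax_n$. Then $\|x_n\|\le L$ and $\|v_n\|\le\tau\delta$. Along a norm convergent subsequence of $(x_n)$ we would have $\liminf\|v_n\|\ge2\tau\delta$. So there is no such subsequence, and $\mathcal R(x_n)\to\infty$.

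Fix $z\in\mathcal D(\mathcal R)$. For large $n$, moving from $x_n$ towards $z$ lowers $\mathcal R$, so it cannot lower the residual. Thus

$$\langle v_n,Az\rangle\le\langle v_n,Ax_n\rangle\le\tau\delta\|A\|L .$$

Every weak cluster point $v\in Y_0$ of $(v_n)$ satisfies $\langle v,Az\rangle\le\tau\delta\|A\|L$ for a dense set of $z$. Hence $v=0$, and $Ax_n\rightharpoonup y_0$. Since $LC$ is weakly closed, $y_0\in LC$, a contradiction. □

**Theorem 5.2.** *Let $1<p<\infty$ and $p\ne2$. There are a Hilbert space $X$ and an injective operator $A:X\to L^p(0,1)$ such that, for every stabilizer and every sequence $\alpha_j>0$, the minimizers for exact data fail to converge to $x^\dagger$ for some $x^\dagger\in X$. Thus no a priori parameter choice works, although (1) is regularizable.*

*Proof.* Let $w$ have period $1$, with $w=2$ on $[0,\frac13)$ and $w=-1$ on $[\frac13,1)$. The functions $w_n(s)=w(3^ns)$, $n\ge0$, are independent and bounded and have mean zero. On $X=H_0^1(0,1)\times\ell^2$ put

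$$A(a,b)=a+\sum_nb_nw_n .$$

This operator is bounded by the Marcinkiewicz–Zygmund inequality, and its range is dense.

Suppose $f=\sum b_nw_n$ is continuous on $[0,1]$. Then $f(s)=b_0w(s)+f_1(3s\bmod1)$, where $f_1=\sum b_{n+1}w_n$ is continuous on $[0,1]$ too. Continuity at $\frac23$ gives $f_1(0)=f_1(1)$, and continuity at $\frac13$ then gives $b_0=0$. By induction $b=0$. It follows that $A$ is injective and that its range contains no nonzero constant.

Let $x_j(x)$ be a minimizer for the data $Ax$ and the parameter $\alpha_j$. Suppose $x_j(x)\to x$ for all $x$. Then $\mathcal D(\mathcal R)$ is dense. Also $\alpha_j\to0$, since otherwise $\mathcal R(x_j(x))$ would be bounded along a subsequence for each $x$, giving $\mathcal D(\mathcal R)=X$. By Baire's theorem, for some $m$ the closure of

$$W=\{x:\|x_j(x)-x\|\le1\text{ for all }j\ge m\}$$

contains a ball $x_0+\varepsilon B$. Choose a bounded sequence $\xi_n\in W$ with $\|A\xi_n-Ax_0-\varepsilon w_n\|\to0$.

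For each $y\in L^p$ we have $\|y-\varepsilon w_n\|\to\Psi(y)$, where

$$\Psi(y)^p=\int_0^1\Bigl(\tfrac13|y-2\varepsilon|^p+\tfrac23|y+\varepsilon|^p\Bigr)ds .$$

The functional $\Psi$ is convex and continuous, and its unique minimizer is a constant. This constant is nonzero because $2^{p-1}\ne2$.

Fix $j\ge m$. The points $x_j(\xi_n)$ lie in one sublevel set of $\mathcal R$, so they have a norm cluster point $u_j$. The $u_j$ are bounded independently of $j$. Passing to the limit in the minimizing property gives

$$\Psi(A(u_j-x_0))^r\le\Psi(A(z-x_0))^r+r\alpha_j\mathcal R(z)\qquad(z\in\mathcal D(\mathcal R)).$$

Let $u$ be a weak cluster point of $(u_j)$. By density, $A(u-x_0)$ minimizes $\Psi$ over $L^p$. It is therefore a nonzero constant, a contradiction. □

Table 1 summarizes the results. The positive entry for the discrepancy principle is Theorem 4.1 b) for the single space $X_1=X$. We do not know whether Theorem 3.1 holds for non-compact operators into $\ell^p$, $p\neq2$.

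| | $A$ compact, any $Y$ | $A$ non-compact, $Y$ Hilbert | $A$ non-compact, $Y=L^p$, $1<p<\infty$, $p\ne2$ |
|---|---|---|---|
| a priori choice (3) | always | always | not always |
| discrepancy principle (14) | always | never | not decided here |

*Table 1: Existence of a stabilizer that gives convergence for all $x^\dagger\in X$, for injective regularizable linear problems with non-closed range.*

## 6 Examples

**Continuous solutions.** Let $X=C[0,1]$, and let $A$ extend to a bounded injective operator from $L^2(0,1)$ into a Hilbert space. The set $\{|x|\le1\}$ is weakly compact in $L^2$, so (6) holds with $\kappa=1$. By Theorem 3.1, Tikhonov's penalty $\|x\|_{H^1}^2$ can be supplemented, without changing its domain, so that the minimizers converge uniformly for every continuous $x^\dagger$. The operator may be severely ill-posed.

**Integrable solutions.** Let $X=L^1(0,1)$ and $Ax=(2^{-j}\int_0^1s^jx(s)\,ds)_{j\ge0}\in\ell^2$. If $Az\in C$, then $|\int Pz|\le\|P\|_\infty$ for all polynomials $P$, so $\|z\|_1\le1$. Theorems 3.1 and 4.1 give $L^1$-convergence for every integrable solution of this moment problem.

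**Spaces without the compact approximation property.** For $1<p<2$, some closed subspace $X$ of $\ell^p$ lacks this property [15, Theorem 1.g.4]. Let $A$ map $X$ injectively into a Hilbert space, and let $r=2$. A quadratic stabilizer makes $x^\dagger\mapsto x_\alpha^0$ compact and linear, so it cannot give convergence on all of $X$ under (3). The stabilizer (7) does, because $X$ is reflexive.

**The sequence model of [2].** Let $X=\ell^2$, and use the norms $\sup_ii^\eta|x_i|$ for all rational $\eta>\frac12$. Let $V$ have the norm $\sup_ie^i|x_i|$. For every bounded injective linear $A$, Theorem 4.1 gives one penalty that is order optimal on all these classes. Suppose that $\|Ax\|\ge m\|(i^{-\beta}x_i)\|_{\ell^2}$ with $m,\beta>0$. On the ball of radius $\rho$ we then have $\|x\|\le n^\beta\|Ax\|/m+c_\eta\rho\,n^{1/2-\eta}$ for all $n$. Optimizing in $n$ and using (15) gives

$$\|x^\delta-x^\dagger\|_{\ell^2}=O\bigl(\delta^{\frac{2\eta-1}{2\eta+2\beta-1}}\bigr).$$

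This is the rate sought in [2], here with an adapted penalty, and without diagonal structure or a matching upper bound on $A$.

**A nonlinear problem.** Let $\Omega$ be the unit disc and $X=C(\overline\Omega)$. Let $A(x)$ be the Dirichlet-to-Neumann map of the conductivity $e^x$, with the operator norm from $H^{1/2}$ to $H^{-1/2}$ on the boundary. Then $A$ is continuous, and it is injective by the uniqueness theorem of Astala and Päivärinta [16]. Take the spaces $H^s(\Omega)$ with rational $s>1$, and let $V$ consist of the restrictions of periodic functions on a larger square with $\sum_\xi e^{|\xi|}|\hat x(\xi)|^2<\infty$. Theorem 4.1 yields one convex penalty, finite only on analytic functions, for which the solutions of (14) converge in each of these spaces that contains $x^\dagger$.

## References

[1] A. N. Tikhonov and V. Y. Arsenin, *Solutions of Ill-Posed Problems*, Winston, Washington, 1977.

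[2] D. Gerth, *Tikhonov regularization with oversmoothing penalties*, Preprint 2016-8, Fakultät für Mathematik, TU Chemnitz, 2016.

[3] F. Natterer, *Error bounds for Tikhonov regularization in Hilbert scales*, Applicable Anal. **18**, 29–37, 1984.

[4] B. Hofmann and P. Mathé, *Tikhonov regularization with oversmoothing penalty for non-linear ill-posed problems in Hilbert scales*, Inverse Problems **34**, 015007, 2018.

[5] B. Hofmann and R. Plato, *Convergence results and low order rates for nonlinear Tikhonov regularization with oversmoothing penalty term*, arXiv:1911.00669.

[6] D.-H. Chen, B. Hofmann and I. Yousept, *Oversmoothing Tikhonov regularization in Banach spaces*, arXiv:2008.07681.

[7] P. Miller and T. Hohage, *Convergence rates for oversmoothing Banach space regularization*, Electron. Trans. Numer. Anal. **57**, 101–126, 2022.

[8] R. Plato and B. Hofmann, *Variational regularization with oversmoothing penalty term in Banach spaces*, arXiv:2206.02010.

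[9] R. Plato and B. Hofmann, *Sparse variational regularization with oversmoothing penalty term in the scale of sequence spaces*, arXiv:2510.16821.

[10] D. Gerth and B. Hofmann, *Oversmoothing regularization with $\ell^1$-penalty term*, AIMS Math. **4**, 1223–1247, 2019.

[11] G. V. Khromova, *Extension of the convergence domain in the Tikhonov method*, Comput. Math. Math. Phys. **42**, 2002.

[12] H. Egger and B. Hofmann, *Tikhonov regularization in Hilbert scales under conditional stability assumptions*, arXiv:1807.05807.

[13] V. A. Vinokurov, Yu. I. Petunin and A. N. Plichko, *Conditions for measurability and regularizability of mappings inverse to continuous linear mappings*, Dokl. Akad. Nauk SSSR **220**, 509–511, 1975.

[14] J. E. Hutchinson, *Fractals and self similarity*, Indiana Univ. Math. J. **30**, 713–747, 1981.

[15] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces II*, Springer, Berlin, 1979.

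[16] K. Astala and L. Päivärinta, *Calderón's inverse conductivity problem in the plane*, Ann. of Math. **163**, 265–299, 2006.
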